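# Minimax exponents for estimating varextropy under polynomial α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately varextropy can be estimated from a stationary sequence with $\alpha(k)=O(k^{-a})$. The marginal density is bounded, is supported on $[0,1]$, and has $L^2$-smoothness $s\in(0,1]$. Nothing is assumed about joint densities. We determine the minimax exponent of the error in probability whenever $a\ge 1/2$ or $s\ge1/4$, and bound it on both sides otherwise. Under β-mixing we determine it for all $a$ and $s$. The two exponents agree for every $s$ if and only if $a\ge(1+\sqrt{13})/4$. A truncated histogram estimator, tuned to $s$ and $a$, gives the upper bounds. It is $\sqrt n$-asymptotically normal when $a>1$ and $s>\max\{1/4,a/(5a-3)\}$.

*Keywords:* Varextropy, Strong mixing, Absolute regularity, Minimax rate, Cubic functional.
*2020 MSC:* Primary 62G05, 62G20.

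## 1. Introduction

Let $X$ have density $f$, and put $\theta_k=\int f^k$. Lad et al. [12] introduced the extropy $J(X)=-\theta_2/2$. Vaselabadi et al. [18] introduced the corresponding measure of dispersion, the varextropy

$$VJ(X)=\operatorname{Var}\left(-\tfrac12f(X)\right)=\tfrac14(\theta_3-\theta_2^2).\tag{1}$$

Maya et al. [15] studied kernel estimators of extropy for α-mixing data. Zamini et al. [21] proved that kernel estimators of varextropy, and of its residual and past versions, are consistent for such data. This leaves open how fast any estimator can converge.

For independent data, the theory of such functionals is due to Bickel and Ritov [3], Birgé and Massart [4] and Laurent [13]. Kerkyacharian and Picard [11] treated $\theta_3$, and Goldenshluger and Lepski [8] treated norms over Nikolskii classes. Quadratic functionals of dependent data were considered by Chesneau et al. [5] and Källberg and Seleznjev [10]. We know of no earlier matching bounds for a cubic functional that show the effect of the mixing rate.

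**Definition 1.1.** Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary. Then $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$. Also, $\beta(k)\ge\alpha(k)$ is the total variation distance between the joint law of these two half-sequences and the product of their laws.

Fix $s\in(0,1]$, $M>1$ and $a,A_0,L>0$. We use the following assumptions.

**A₁:** The marginal density $f$ is supported on $[0,1]$, $f\le M$, and $\int_0^{1-h}|f(x+h)-f(x)|^2dx\le L^2h^{2s}$ for $0<h<1$.

**A₂:** $\alpha(k)\le A_0k^{-a}$ for all $k\ge1$.

Let $\rho_\alpha$ be the suprem of those $\rho$ for which some estimators $T_n(X_1,\dots,X_n)$ satisfy $P(|T_n-VJ(X)|>n^{-\rho})\to0$, uniformly under A₁ and A₂. Define $\rho_\beta$ in the same way, with $\beta(k)$ in A₂. Put

$$e_0=\max\left\{2,\ 1+\frac1a,\ \frac23+\frac1{3s},\ \frac13+\frac1a+\frac1{3s}\right\},$$

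$$e(\kappa)=\frac{\kappa}{\kappa+a}\left(\frac1a+\frac1{2s}\right),\qquad \kappa_a=\frac{3(1+2a)}{2(1+a)}.$$

**Theorem 1.2.**

(i) *For all $a$ and $s$, $1/\rho_\beta=e_0$.*

(ii) *If $a\ge1/2$, then $1/\rho_\alpha=\max\{e_0,e(\kappa_a)\}$.*

(iii) *If $a<1/2$, then $\max\{e_0,e(3/2+a)\}\le1/\rho_\alpha\le\max\{e_0,e(3)\}$.*

The quantity $e(3)$ is at most the last entry of $e_0$ when $s\ge(3-2a)/(12+2a)$. Thus $1/\rho_\alpha=e_0$ in that range, which contains every $s\ge1/4$.

The first and third entries of $e_0$ already occur for independent data, and we claim no novelty for that case. The exponent for independent data is retained for every $s$ exactly when $a\ge3$.

If $\kappa\le2a$, then $e(\kappa)\le e_0$. If $\kappa>2a$, then $e(\kappa)>e_0$ for small $s$. Hence α-mixing is strictly harder than β-mixing for some $s$ exactly when $4a^2-2a-3<0$, that is, when $a<(1+\sqrt{13})/4$.

Under β-mixing, distant blocks can be coupled with independent ones (Berbee [2]). This is unavailable under α-mixing. Our substitute is Lemma 2.3, which changes a histogram slightly in $L^1$ so that its whole covariance matrix obeys the bound for independent blocks.

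Section 2 contains the upper bounds and asymptotic normality, and Section 3 contains the lower bounds. Residual and past varextropy are treated in Section 4.

## 2. Histogram-based estimation of varextropy

Fix a small $\varepsilon>0$ and put $K=n^\varepsilon$. Let $n_0$ be the largest power of two not exceeding $n/K$, and let $N=n_0\lfloor(n/n_0-2)/3\rfloor$, so that $3N/n\to1$. Take three *blocks* of $N$ consecutive observations, separated by gaps of length $n_0$.

Let $\hat f_i$ be the histogram of block $i$ on $m$ equal cells, and let $f_m=E\hat f_i$. For a power of two $\ell$, put

$$\delta=\ell^{-a},\qquad H=\ell m/N,\qquad F_i=\min(\hat f_i,KH).$$

Our estimator is

$$\widehat{VJ}=\tfrac14(\hat\theta_3-\hat\theta_2^2),\qquad \hat\theta_3=\int F_1F_2F_3,\qquad \hat\theta_2=\frac13\sum_{i<j}\int F_iF_j.\tag{2}$$

The letter $c$ denotes constants, which may depend on $\varepsilon$. We write $x\lesssim y$ if $x\le cK^\nu y$, and $\xi\prec y$ if $P(|\xi|>K^\nu y)\to0$ uniformly. In both cases $\nu$ does not depend on $\varepsilon$. The $L^2$ norm is $\|\cdot\|$. In the lemmas and in the proof of Theorem 2.1, all functions on $[0,1]$ other than $f$ are constant on cells.

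**Theorem 2.1.** *Assume A₁ and A₂. Let $\kappa=\kappa_a$ if $a\ge1/2$, and $\kappa=3$ otherwise. Suppose that $H\ge1$, $\delta\le K^{-2}$ and*

$$\ell H^2\le c\delta n,\qquad \frac m{n^2}+\frac{m^2}{n^3}\le c\delta^2,\qquad H^\kappa\le cn^a.\tag{3}$$

*Then, for $k=2,3$,*

$$\hat\theta_k-\int f_m^k-\frac k3\sum_{i=1}^3\int f_m^{k-1}(\hat f_i-f_m)\prec\delta.\tag{4}$$

*If A₂ holds for $\beta(k)$, the last condition in (3) can be dropped.*

### 2.1. Auxiliary results

Let $\xi,\eta$ be bounded Hilbert-valued variables, measurable for σ-fields $\mathcal G,\mathcal G'$ with mixing coefficient $\alpha$. Dehling and Philipp [6] proved the first of the inequalities

$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le10\alpha\sup\|\xi\|\sup\|\eta\|,\qquad E\|E(\eta|\mathcal G)-E\eta\|\le10\alpha\sup\|\eta\|.\tag{5}$$

The second follows by taking $\xi$ to be the direction of $E(\eta|\mathcal G)-E\eta$.

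For Hilbert-valued martingale differences $d_k$, Davis's inequality gives $E\|\sum d_k\|\le cE(\sum\|d_k\|^2)^{1/2}$; see [14]. If $\|d_k\|\le R$, the inequality of Pinelis [16] and a stopping argument give

$$P\Big(\big\|\textstyle\sum d_k\big\|>x,\ \sum E_{k-1}\|d_k\|^2\le v\Big)\le2e^{-x^2/(2v+2Rx)}.\tag{6}$$

The first lemma is an α-mixing form of an inequality of Viennet [19]. Put $\eta_p=\max(\delta,\ell^{-p})$.

**Lemma 2.2.** *There is a function $b$, with $1/\ell\le b\le1$ and $\int b^pf\lesssim\eta_p$ for $1\le p\le3$, such that for all $g$,*

$$\operatorname{Var}\Big(\frac1\ell\sum_{t=1}^\ell g(X_t)\Big)\le c\int g^2bf.$$

*Proof.* Fix $k\ge1$. The form $\operatorname{Cov}(g(X_0),g'(X_k))$ is bounded by $4\alpha(k)\|g\|_\infty\|g'\|_\infty$. By Grothendieck's theorem [17], it is bounded by $c\alpha(k)\|g\|_{L^2(\mu)}\|g'\|_{L^2(\mu')}$ for some probability measures $\mu,\mu'$ on the cells of positive probability. Hence

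$$|\operatorname{Cov}(g(X_0),g(X_k))|\le\int g^2\phi f$$

for some $\phi\ge0$ with $\int\phi f\le c\alpha(k)$.

Let $S=\{\phi>1\}$, and apply this bound to $g1_{S^c}$. Bound the covariances involving $g1_S$ by means of $2|xy|\le x^2+y^2$. They contribute the weights $1_S$, $P(X_0\in S)$, and the conditional probabilities that one of $X_0,X_k$ lies in $S$ given the cell of the other. Each weight lies in $[0,1]$ and has mean at most $c\alpha(k)$.

Thus the covariance is at most $c\int g^2b_kf$, where $0\le b_k\le1$ and $\int b_kf\le c\alpha(k)$. Put $b_0=1$ and $b=\ell^{-1}\sum_{k<\ell}b_k$, and use $(\sum b_k)^p\le p\sum(k+1)^{p-1}b_k$. □

In the next two lemmas, $U_1,U_2,\dots$ are nonnegative random functions with $\int U_k\le u$. They are obtained by applying one fixed map to the cell labels of consecutive stretches of $\ell$ observations. We put $S=U_1+\dots+U_q$, where $q$ is a product of $O(1/\varepsilon)$ integers not exceeding $K$. We assume $1/n\le c\delta$, which follows from (3).

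**Lemma 2.3.** *For any Hilbert norm $\|\cdot\|_*$, there is a nonnegative function $S'$, determined by $U_1,\dots,U_q$, such that*

(a) $\int S'\le qu$, $\ ES'\le cES$ *pointwise, and* $E\int|S-S'|\lesssim qu\delta$;

(b) $\operatorname{Var}\int gS'\le cq\operatorname{Var}\int gU_1$ *for all $g$*;

(c) $\|S'-ES'\|_*^2\lesssim\sup\|U_1\|_*^2+qE\|U_1\|_*^2$ *almost surely.*

*Proof.* First let $q\le K$. Put $Y_k=U_k-EU_k$, $Y=\sum Y_k$ and $\Sigma=\operatorname{Cov}(U_1)$. For a weight $\chi=\chi(U_1,\dots,U_q)\in[0,1]$ and a matrix $\Gamma\succeq0$, put

$$\mathcal L(\chi,\Gamma)=E(1-\chi)+E[\chi\,Y^\top\Gamma Y]-5qv,\qquad v=\operatorname{tr}(\Gamma\Sigma).$$

If $qv\ge1$, the choice $\chi=0$ gives $\mathcal L\le0$.

Otherwise, let $\chi$ be the indicator of $\max_k\|Y_k\|_\Gamma\le1$, where $\|y\|_\Gamma^2=y^\top\Gamma y$. Then $E(1-\chi)\le qv$. The mean of $Y_k1\{\|Y_k\|_\Gamma\le1\}$ has seminorm at most $v$. Applying (5) to nonadjacent truncated terms gives

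$$E[\chi\|Y\|_\Gamma^2]\le3qv+q^2v^2+cq^2\delta.$$

So $\min_\chi\mathcal L\le cq^2\delta$ for every $\Gamma$.

The weights form a compact convex set, and $\mathcal L$ is affine in each argument. By the minimax theorem, a single $\chi$ satisfies the bound for all $\Gamma$. Taking $\Gamma=0$, and then large multiples of any $\Gamma$, we obtain

$$E(1-\chi)\le cq^2\delta,\qquad E[\chi YY^\top]\preceq5q\Sigma.\tag{7}$$

Now let $R=\sup\|Y_1\|_*$ and $v_*=E\|Y_1\|_*^2$. Treat odd and even indices separately. By (5), outside an event of probability $cq\delta$, the norms of the conditional means sum to at most $R$, and the conditional second moments sum to at most $qv_*+R^2$. By (6),

$$\|Y\|_*\le c(R+\sqrt{qv_*})\log n$$

except with probability $cq\delta$. Set $\chi=0$ where this fails. Then (7) still holds.

The function $S'=\chi S+(1-\chi)ES=ES+\chi Y$ has the required properties. For general $q$, iterate over its factors. At each stage, the factors in the mean and covariance bounds are multiplied by a constant, the factor in the norm bound is multiplied by $c\log n$, and the relative $L^1$ error increases by at most $cK^2\delta$. □

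Downweighting to enforce a covariance bound is an idea from robust statistics [7].

**Lemma 2.4.** *If $U_k\le h$ and $ES\le Mh$, then $E\int(S-Kh/2)_+\lesssim qu\delta$.*

*Proof.* For $x,y\ge0$ and real $t$,

$$(x+y-t)_+-(x-t)_+-(y-t)_++(-t)_+=\langle1_{[0,x]},1_{[t-y,t]}\rangle_{L^2(\mathbb R)}.$$

Let $q\le K$, and let $S_1$ be the sum of the terms of one parity. Replace these terms by independent copies, one at a time, starting with the last. By the identity and (5), each replacement changes $E\int(S_1-t)_+$ by at most $c\delta\sqrt q\,u$.

For the independent sum $S_1^*$ and $t=ch\log n$, Chernoff's bound gives

$$E(S_1^*-t)_+\le ES_1^*\,P(S_1^*>t-h)\le ES_1^*/n.$$

So truncating $S$ at $2t$ removes expected mass $\lesssim qu\delta$. Iterate with the truncated sums. The final truncation level is $h(c\log n)^{O(1/\varepsilon)}$, which is at most $Kh/2$ for large $n$. □

### 2.2. Proof of Theorem 2.1

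The first condition in (3) gives

$$n^{-a}\le c\delta^{1+a}H^{-2a}.\tag{8}$$

Using $\kappa\ge2$ when $a\le1$, and (8) when $a>1$, we get

$$n^{-a}H^2\eta_1^2\le c\delta^2.\tag{9}$$

**Step 1: a replacement rule.** Let $V_1,V_2,V_3$ be functions of the respective blocks, with $\|V_i\|^2\lesssim\Lambda$ almost surely. By (5),

$$\Big|E\int V_iV_j-\int EV_i\,EV_j\Big|\lesssim n^{-a}\Lambda\quad(i\ne j),\qquad \Big|E\int V_1V_2V_3-\int\prod EV_i\Big|\lesssim n^{-a}H\Lambda,\tag{10}$$

where the second bound requires $|V_2|\lesssim H$.

Suppose that $n^{-a}H\Lambda\lesssim\delta$. Call a function $V$ of one block *admissible* if $E|V|\lesssim1$ pointwise and $E\|V\|^2\lesssim\Lambda$. For the middle factor of a triple product, also require $|V|\lesssim H$.

Consider the integral of a product of admissible functions of distinct blocks, possibly times a bounded deterministic function. Replace one factor by an admissible function at expected $L^1$ distance $\lesssim\delta$. Then the integral changes by $\prec\delta$. To see this, restrict each factor to the event that its squared norm is at most $K^\nu\Lambda$, and apply (10) to absolute values.

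**Step 2: terms of degree one and two.** Let $U_k$ be the contribution of the $k$th stretch of $\ell$ observations to $\hat f_i$. Thus $U_k\le H$ and $\int U_k=\ell/N$. Put $Z_i=F_i-f_m$, and let $Z_i'$ be the centred output of Lemma 2.3. Lemmas 2.2–2.4 give

$$E\int(\hat f_i-F_i)+E\int|Z_i-Z_i'|\lesssim\delta,\qquad \operatorname{Var}\int gZ_i'\le\frac{c\ell}N\int g^2bf,\qquad EZ_i'^2\le cHbf_m.\tag{11}$$

Since $Z_i^2\le Z_i'^2+2KH|Z_i-Z_i'|$, both $Z_i$ and $Z'_i$ satisfy the mean and norm requirements with $\Lambda=\eta_1H$. By (9), the replacement rule applies.

Let $G$ depend on the blocks before the $j$th, with $\int G^2bf\prec\Lambda_0$ and $\|G\|^2\prec\Lambda_1$. Restrict $G$ and $Z_j'$ to the events on which their bounds hold, and apply (5) to $G\otimes G$ and $Z_j'\otimes Z_j'$. This yields

$$\Big(\int GZ_j'\Big)^2\prec\frac\ell N\Lambda_0+n^{-a}\Lambda_1\eta_1H.\tag{12}$$

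Take $G=\phi Z_i'$, with $\phi$ bounded and $i<j$. Then $\Lambda_0=H\eta_2$ and $\Lambda_1=H\eta_1$, so (3) and (9) give $\int\phi Z_iZ_j\prec\delta$. In the linear terms, (11) allows us to replace $Z_i$ by $\hat f_i-f_m$. It remains to prove

$$\int Z_1Z_2Z_3\prec\delta.\tag{13}$$

**Step 3: the range in which second moments suffice.** Put $Y_i=\min(Z_i',KH)$. By Step 1, it is enough to bound $\int Y_1Y_2Z_3'$. We have $\|Y_i^2\|^2\lesssim H^2\|Y_i\|^2$. So (5), (9) and (11) give, for $j=0,1$,

$$\int Y_1^2Y_2^2b^j\prec H^2(\eta_{2+j}+n^{-a}\eta_1H)\lesssim H^2\eta_{2+j}.$$

Also $\ell H^2\eta_3/N\le c\delta^2$ by (3). Thus (12) proves (13) whenever

$$n^{-a}H^3\eta_1\eta_2\le c\delta^2.$$

This holds for $a<1/2$ by (3), and for $a>3/2$ by (8).

Under β-mixing, the three blocks can be made independent at a total variation cost of $2\beta(n_0)\to0$. All terms containing $n^{-a}$ then disappear, which proves the last assertion of the theorem.

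**Step 4: preparation of the remaining range.** We may now assume that

$$\tfrac12\le a\le\tfrac32,\qquad n^{-a}H^3>\omega:=\ell^{-(a-1)_+}.$$

Put $D=\max(H,1/\delta)$ and $r_0=\max(1,n^{-a}D^3)$. We claim that

$$D^\kappa\le cn^a,\qquad r_0\le cH\omega^4,\qquad D\le cH^2\omega^2.\tag{14}$$

By (8), $cH^{3-2a}\ge\omega\delta^{-1-a}$.

- Let $a\le1$. Then $\omega=1$, $cH\ge\delta^{-3/4}$ and $2\le\kappa\le9/4$. If $D=H$, (14) follows from (3). If $D=1/\delta$, it follows from $n^{-a}\le c\delta^{3/2}/H\le c\delta^{9/4}$.
- Let $a>1$. Then $\omega\ge\delta^{1/3}$ and $cH\ge\delta^{-5/3}$, so $D=H$. Also $n^{-a}H^2\le c\delta^2$ by (8). These facts and (3) give (14).

Let $\tau$ be the largest power of two not exceeding $\min(n_0,N/r_0)$. By (3) and (14), $\tau\ge\ell$. Cut each block into $r=N/\tau$ *windows* of length $\tau$. Then $r_0\le r\lesssim r_0$. Since $\kappa(1+a)=3a+3/2$, we also have

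$$\tau^{-a}\lesssim D^{-3/2}.\tag{15}$$

Put $w=b^{(a-1)_+}\in[\omega,1]$ and $\|g\|_w^2=\int g^2w$, and define $\|g\|_{1/w}$ in the same way. Then

$$\int bwf+\int b^2f/w\lesssim\delta,\qquad \|g\|_{1/w}\le\|g\|_w/\omega.$$

From now on, Step 1 is used with $\Lambda=\delta D/\omega$, which (14) permits.

Split $U_k$ into *levels* $U_k^h=U_k1\{h/2<U_k\le h\}$, for powers of two $h<2H$. The level $h=1$ takes all values in $[0,1]$. Put $f^h=(N/\ell)EU_1^h$. Lemma 2.2 gives $(N/\ell)EU_1^2\le c(1+Hb)f_m$, and hence

$$hf^h\le c(1+Hb)f_m.\tag{16}$$

Fix levels $h_1,h_2,h_3$, one for each block. Apply Lemma 2.3, with the norm $\|\cdot\|_w$, to the chosen level in every window. Call the outputs $A_i,B_i,C_i$ ($1\le i\le r$), and their sums $A,B,C$. A tilde denotes centring. Then

$$\int A_i\le\frac1r,\quad EA_i\le\frac{cf^{h_1}}r,\quad \operatorname{Var}\int gA_i\le\frac{c\ell}{rN}\int g^2f^{h_1},\quad EA_i^2\le\frac{cHf^{h_1}}r,\tag{17}$$

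$$\sup\|A_i\|_w^2\lesssim\frac{\delta D}r,\qquad E\|A\|_w^2\lesssim\delta D,\qquad E\int A1\{A>Kh_1\}\lesssim\delta.\tag{18}$$

The same bounds hold for $B$ and $C$. The variance bound uses $(\int gU_1^h)^2\le(\ell/N)\int g^2U_1^h$. The first bound in (18) uses Lemma 2.3(c) and $rH\ell/N\lesssim\delta$. The second follows from the first by (5), because $r\tau^{-a}\lesssim1$. The third follows from Lemmas 2.3(a) and 2.4.

We next stop the sums so that their norms are bounded almost surely. Take $\Theta^2=K^\nu\delta D$, with $\nu$ so large that the sums exceed $\Theta$ in $\|\cdot\|_w$ with probability at most $1/K$. Choose nested partitions $\Pi_0,\Pi_1,\dots$ of $\{1,\dots,r\}$ into consecutive groups of sizes $1=q_0<q_1<\dots$, ending with size $r$. We can take $O(1/\varepsilon)$ partitions with $q_{l+1}/q_l\le K$.

Give a group of $\Pi_l$ the factor 0 or 1 as follows. Sum the $C_j$ over the earlier groups with the same parent in $\Pi_{l+1}$, omitting the immediately preceding group. The factor is 1 if this sum has $\|\cdot\|_w$-norm at most $\Theta$. Let $v_j$ be the product of the factors of the groups containing $j$.

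The $C_j$ are nonnegative, so a norm bound $R$ for the stopped groups gives the bound $\Theta+2R$ for their parent. Hence $\|\sum v_jC_j\|_w\le c\Theta$. Also, every $v_j$ equals 1 if $\|C\|_w\le\Theta$.

Define $v_j'$ in the same way from the $B_j$, and $u_i$ from the $A_i$ in reversed time. Put

$$B^\circ=B\,1\{B\le Kh_2\}\,1\{\|B\|_w\le\Theta\},\qquad W_{ij}=u_iv_j\int\tilde A_iB^\circ\tilde C_j.$$

By Step 2, we may replace $Z_2$ by $F_2$ in (13). There are $O(\log^3n)$ triples of levels. By the replacement rule, it suffices to prove for each triple that

$$E\Big|\sum_{i,j}W_{ij}\Big|\lesssim\delta.\tag{19}$$

We shall use the elementary Hilbert-space bound

$$\Big\|\sum V_j\otimes V_j\Big\|\le\max_j\|V_j\|\cdot\Big\|\sum|V_j|\Big\|,\tag{20}$$

which holds in every weighted $L^2$ space.

**Step 5: products of the first two blocks are spread evenly over the windows.** Put

$$P_i=u_i\Big\langle A_i,\sum_jv_j'B_j\Big\rangle_{1/w},\qquad \pi=\delta+\int f^{h_1}f^{h_2}/w.$$

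We claim that, for a suitable constant $c_1$,

$$\sum_iE(P_i-c_1\pi/r)_+\lesssim\delta.\tag{21}$$

Let $d_{ij}=u_iv_j'\langle A_i,\tilde B_j\rangle_{1/w}$. Let $R_i$ be the sum over $j$ of its conditional means, given the observations up to the end of window $j-2$ of block 2 (up to the end of block 1 if $j\le2$). Then $T_i=\sum_jd_{ij}-R_i$ is a sum of two martingales, and

$$P_i\le c\pi/r+|\langle\tilde A_i,EB\rangle_{1/w}|+|T_i|+|R_i|.$$

By (5), (14), (15) and (18),

$$\sum_iE|R_i|\lesssim\sqrt r\,\tau^{-a}\delta D/\omega^2\lesssim\delta.$$

Now apply (5) to $\sum u_iA_i\otimes A_i$ and $\sum v_j'\tilde B_j\otimes\tilde B_j$. Using (17), (20), and then (3) and (14), we get

$$\sum_iET_i^2\le2\sum_{i,j}Ed_{ij}^2\lesssim\frac{\ell H\pi}{N\omega}+\frac{n^{-a}\delta^2D^2}{r\omega^4}\lesssim\frac{\delta\pi}r.$$

Also $\sum_iE\langle\tilde A_i,EB\rangle_{1/w}^2\le c\ell\pi/(N\omega)\lesssim\delta\pi/r$. The inequality $(|x|-t)_+\le x^2/t$, with $t=\pi/r$, now proves (21).

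Define

$$G_i=u_iA_iB^\circ\,1\{A\le Kh_1\}\,1\{P_i\le2c_1\pi/r\},\qquad G_i'=G_i-u_i(EA_i)B^\circ.$$

By (10), (18) and (21), the discarded part $\Delta=\sum(u_iA_iB^\circ-G_i)\ge0$ satisfies $E\int\Delta\lesssim\delta$. It also satisfies $\|\Delta\|^2\lesssim H^2\Lambda$. Put $W'_{ij}=v_j\int G_i'\tilde C_j$. Then (5) gives

$$E\sum_{i,j}|W_{ij}-W_{ij}'|\lesssim\delta+n^{-a}H\Lambda\lesssim\delta.\tag{22}$$

For real $x_i$, the Cauchy–Schwarz inequality gives $(\sum x_iG_i)^2\le K^2h_1h_2\sum x_i^2G_i$. Moreover, $\int G_i/w\le2c_1\pi/r$. By (14) and (16), both $h_1h_2\pi$ and $\|B^\circ\|_{1/w}^2$ are $\lesssim\delta H^2$. Therefore, almost surely and for all $(x_i)$,

$$\Big\|\sum x_iG_i'\Big\|_{1/w}^2\lesssim\frac{\delta H^2}r\sum x_i^2.\tag{23}$$

**Step 6: merging the windows.** Let $\Phi(l,l')$ be the expected Euclidean norm of the matrix

$$\Big(\sum_{i\in I,\,j\in J}W_{ij}\Big)_{I\in\Pi_l,\ J\in\Pi_{l'}}.$$

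By (22), replacing $W$ by $W'$ changes $\Phi$ by $\lesssim\delta$. Apply (5) to $\sum G_i'\otimes G_i'$ and $\sum v_j\tilde C_j\otimes\tilde C_j$, using the dual norms $\|\cdot\|_{1/w}$ and $\|\cdot\|_w$. By (17), (20) and (23),

$$E\sum W_{ij}'^2\lesssim\frac\ell N\delta H^2+n^{-a}\frac{\delta H^2}{\sqrt r}\frac{\delta D}{\sqrt r}\lesssim\delta^2.$$

Thus $\Phi(0,0)\lesssim\delta$. We claim that

$$\Phi(l,l'+1)\le c\,\Phi(l,l')+cK^\nu\delta\qquad(l\le l'+1).\tag{24}$$

For $j\in J\in\Pi_{l'}$, write $v_j=v_J^{\rm out}v_j^{\rm in}$, where $v_j^{\rm in}$ collects the factors of groups strictly smaller than $J$. The function $Y_J=\sum_{j\in J}v_j^{\rm in}\tilde C_j$ depends only on the windows in $J$. The factor $v_J^{\rm out}$ is known two groups before $J$.

The matrix of $W'$ at scale $(l,l'+1)$ is $\sum_Jd_J$. Here $d_J$ has the single nonzero column $(v_J^{\rm out}\sum_{i\in I}\int G_i'Y_J)_I$, placed at the parent of $J$. Let $p_J$ be the conditional mean of $d_J$ given the observations up to two groups earlier (up to the end of block 2 for the first two groups). Davis's inequality, applied to odd and even groups, gives

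$$E\Big\|\sum d_J\Big\|\le cE\Big(\sum\|d_J\|^2\Big)^{1/2}+c\sum E\|p_J\|.$$

It remains to show that the last sum is $\lesssim\delta$. By (5), (18) and (23), the centred parts $Y_J-EY_J$ contribute

$$\lesssim\frac r{q_{l'}}\sqrt{\frac{q_l\delta H^2}r}\,(q_{l'}\tau)^{-a}\,q_{l'}\sqrt{\frac{\delta D}r}\le q_l^{1/2}q_{l'}^{-a}\,\tau^{-a}D^{3/2}\delta\lesssim\delta.$$

Here we used (15), $q_l\le Kq_{l'}$ and $a\ge1/2$.

For the means, note that $v_j^{\rm in}$ depends only on windows up to $j-2$. Testing against functions bounded by one gives $\int|E(v_j^{\rm in}\tilde C_j)|\le c\tau^{-a}/r$. Hence $\phi=\sum_J|EY_J|$ satisfies $\phi\le c$ and $\int\phi\lesssim\delta$. The means contribute at most

$$E\int\Big(\sum u_iA_i+EA\Big)B^\circ\phi,$$

which is $\lesssim\delta$ by (10). This proves (24).

The definition of $W$ is symmetric under time reversal. So Step 5 and (24) also hold with the two indices exchanged. Increase the indices alternately, starting from $(0,0)$. After $O(1/\varepsilon)$ steps we reach (19). □

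### 2.3. Rates and asymptotic normality

**Theorem 2.5.** *The upper bounds on $1/\rho_\alpha$ and $1/\rho_\beta$ in Theorem 1.2 hold. Moreover, assume A₁ and A₂ with $a>1$ and $s>\max\{1/4,a/(5a-3)\}$. Then (2), suitably tuned, satisfies*

$$\sqrt n\,\big(\widehat{VJ}-VJ(X)\big)\xrightarrow{d}N\Big(0,\sum_{k\in\mathbb Z}\operatorname{Cov}(\psi(X_0),\psi(X_k))\Big),\qquad \psi=\tfrac34f^2-\theta_2f.$$

*Proof.* Choose $\ell\asymp n^{\rho/a}$ and $m=\lceil\max(\delta^{-1/(2s)},n/\ell)\rceil$. Then (3) holds if $1/\rho$ is at least each of

$$1+\frac1a,\quad 2-\frac1a,\quad 1+\frac1{4s},\quad \frac23+\frac1{3s},\quad \frac13+\frac1a+\frac1{3s},\quad e(\kappa).\tag{25}$$

The last entry is not needed under β-mixing. The third is a convex combination of the fourth and the number 2, so the first five are at most $e_0$.

By A₁, $\|f-f_m\|^2\le L^2m^{-2s}$. Since $f-f_m$ integrates to zero on each cell, $|\theta_k-\int f_m^k|\le c\delta$. By (11), the linear terms in (4) are $\prec\delta+(\ell\eta_1/N)^{1/2}\le c(\delta+n^{-1/2})$. As $\varepsilon$ is arbitrary, the upper bounds follow.

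Under the additional conditions, every entry of (25) is less than 2; for the last entry, use $e(\kappa)\le e(3)$ and the remark after Theorem 1.2. So we can take $\rho>1/2$ and $\varepsilon$ small. The bias and the remainder in (4) are then $o_P(n^{-1/2})$.

For bounded $g$, the covariance of $g(X_0)$ and $g(X_k)$ is at most $c\min\{\alpha(k),\|g\|^2\}$ in absolute value. Hence we can replace $f_m$ by $f$ in the summands of the linear terms, and restore the $o(n)$ unused observations, at a cost of $o_P(n^{-1/2})$. Thus

$$\widehat{VJ}-VJ(X)=\frac1n\sum_{t=1}^n\{\psi(X_t)-E\psi(X_t)\}+o_P(n^{-1/2}).$$

The result follows from the central limit theorem for bounded stationary sequences with $\sum\alpha(k)<\infty$ [9]. □

## 3. Lower bounds for estimation of varextropy

We use the standard argument with two priors. Suppose that, with probability tending to one, both priors lie in the model and their values of $VJ$ are separated by $\delta/c$. If the total variation distance between the two laws of the sample stays away from one, no estimator has error $o(\delta)$ with probability tending uniformly to one.

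With $g=f-1$, we have

$$4VJ(X)=\int g^3+\int g^2-\Big(\int g^2\Big)^2.\tag{26}$$

Let $\gamma>0$ be a small constant. Let $\zeta$ equal 2 with probability $1/3$ and $-1$ otherwise. Then $\zeta$ and $-\zeta$ have the same first two moments, while $E\zeta^3=2$.

Suppose that $s\le1/2$ and $\delta\le m^{-2s}$. Let $g$ be constant on each of $m$ or $3m$ equal cells, with $|g|\le3\gamma$, and let it take a single value outside a fraction $2\delta$ of them. Then

$$\int|g(x+h)-g(x)|^2dx\le c\gamma^2\delta\min(1,mh).$$

So a density $1+g$ of this form satisfies A₁ when $\gamma$ is small.

**Theorem 3.1.** *We have $1/\rho_\alpha\ge1/\rho_\beta\ge e_0$.*

*Proof.* The first inequality follows from $\alpha(k)\le\beta(k)$. We treat the entries of $e_0$ in order.

*First two entries.* Let $f^{(\delta)}(x)=1+(1-\delta)\gamma\sin2\pi x$. By (26), its varextropy differs from that of $f^{(0)}$ by order $\delta$. Independent samples with $\delta=n^{-1/2}$ give the first entry.

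Next, mark times independently with probability $1/n$. Draw $X_t$ uniformly if $(t-\ell,t]$ contains a mark, and from $f^{(0)}$ otherwise. The marginal density is $f^{(\delta)}$ with $\delta\asymp\ell/n$. We have $\beta(k)\le c\ell/n$, and $\beta(k)=0$ for $k\ge\ell$. So the mixing condition holds when $\ell^{1+a}$ is a small multiple of $n$. With probability bounded below, no mark affects the sample. This gives the second entry.

*Third entry.* We may assume $s<1/4$. Take $1/\rho<2/3+1/(3s)$, $\delta=n^{-\rho}$ and $m=\lfloor\delta^{-1/(2s)}\rfloor$, so that $m\ge n$. Select each cell independently with probability $\delta$. In a selected cell, let $g=\pm2\gamma$ on a randomly chosen third and $g=\mp\gamma$ on the rest. Elsewhere let $g=0$. The sign distinguishes the priors, and the observations are independent given $g$.

By (26), the values of $VJ$ are separated by order $\delta$. Given the cell labels, the data in different cells are independent. The two laws in a cell with $k$ observations agree if $k\le2$. Otherwise their $\chi^2$ divergence is at most $c4^k\delta^2$. The total Kullback–Leibler divergence is therefore at most $cm\delta^2(n/m)^3$, which tends to zero.

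*Fourth entry.* We may assume $s<1/2$. Put

$$m=\lfloor n^{\rho/(2s)}\rfloor,\quad Q=\lfloor mn^{-\rho}\rfloor,\quad \delta=\frac Qm,\quad \ell=\lfloor\gamma\delta^{-1/a}\rfloor,\quad p=\frac1{\ell m},\quad \lambda=np.\tag{27}$$

Let $\vartheta_1,\dots,\vartheta_Q$ be independent copies of $1\pm\gamma\zeta$. Given these, let the *activations* $\xi_{j,t}$ be independent Bernoulli$(p\vartheta_j)$ variables.

If there is exactly one activation in $(t-\ell,t]$, and it belongs to $j$, draw $X_t$ uniformly in cell $j$. Otherwise draw it uniformly in $[\delta,1]$. The density is $\vartheta_j+O(\delta)$ on cell $j$ and $1+O(\delta)$ on $[\delta,1]$. So A₁ holds, and (26) gives a separation of order $\delta$.

An activation occurs in $(-\ell,0]$ with probability at most $2\delta$. Hence

$$\alpha_X(k)\le\alpha_\xi(1)+c\delta\quad(k<2\ell),\qquad \alpha_X(k)\le\alpha_\xi(k-\ell)\quad(k\ge2\ell),\tag{28}$$

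and the same holds for $\beta$. Here the coefficients of $\xi$ vanish, so the mixing condition holds for small $\gamma$.

We may assume $1/\rho>1+1/a$, so that $\ell\le n$. The sample then depends only on activations in $O=(-n,n]$. Identify the activations of one cell with a subset of $O$. For a possibly signed law $\mu$, put $\varrho(S)=\mu\{\xi\supset S\}$. Inclusion–exclusion gives

$$\|\mu^+-\mu^-\|_1\le\sum_{S\subset O}2^{|S|}|\varrho^+(S)-\varrho^-(S)|.\tag{29}$$

Here $\varrho^\pm(S)=p^{|S|}E\vartheta^{|S|}$, and these agree for $|S|\le2$. So the distance between the two sample laws is $O(Q\lambda^3)$. It tends to zero when $1/\rho<1/3+1/a+1/(3s)$. □

Under α-mixing we can hide the triple visits to a cell even when $Q\lambda^3$ is large. We remove them at a steady rate and restore them in rare bursts. The restoration cancels the leading dependence between the past and the distant future. With probability bounded below, however, the sample contains no burst.

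**Theorem 3.2.** *Let $\kappa=\kappa_a$ if $a\ge1/2$, and $\kappa=3/2+a$ otherwise. Then $1/\rho_\alpha\ge e(\kappa)$.*

*Proof.* We may assume $e_0<1/\rho<e(\kappa)$, which implies $s<1/2$. Keep (27), the priors on $\vartheta_j$, and the rule that produces $X$ from $\xi$. Only the law of $\xi$ will change. Put

$$\tau=\Big\lceil n^{1-\min\{a/(1+2a),\ a/\kappa\}}\Big\rceil,\qquad r=n/\tau.$$

Then $\ell\le\tau$, and $\lambda\le n^{-a/\kappa-\varepsilon}$ for some $\varepsilon>0$. Substitution gives

$$r\lambda+n^ar\lambda^3+\tau^a\lambda^{3/2}=O(n^{-\varepsilon}).\tag{30}$$

We call an error *negligible* if it is $O(n^{-R})$, where $R$ is fixed so that $Qn^{-R}=o(n^{-a-1})$. We first choose a large integer $d$, and then choose $\gamma$ small.

**Step 1: construction.** Let $x(B)$ be a shift-invariant function of finite sets $B\subset\mathbb Z$. It vanishes unless $2\le|B|\le d$ and $B$ has diameter less than $2n$. On such sets,

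$$x(B)=\lambda\quad(|B|=2),\qquad \gamma\le x(B)\le c_d\gamma\quad(|B|\ge3).\tag{31}$$

The values for $|B|\ge3$ are chosen in Step 2.

For each $z\in\mathbb Z^2$ with $z_2\ge z_1+\tau$, place $N_z$ copies of the square $z+[0,\tau)^2$. The $N_z$ are independent Poisson$(n^{-2})$ variables, shared by all cells. Let $\Omega(B)$ be $r^2$ times the number of squares containing $(\min B,\max B)$, and put $y(B)=(\Omega(B)-1)x(B)$.

Independently for each cell, place a cut between consecutive times with probability $1/n$. The cuts divide $\mathbb Z$ into *epochs*. Let $P_\vartheta$ be the law of independent Bernoulli$(p\vartheta)$ variables. For an interval $I$, define a signed measure by an expansion of Bahadur's type [1]:

$$\mu_I=\Big(1+\sum_{B\subset I}y(B)\prod_{t\in B}\chi_t\Big)P_\vartheta,\qquad \chi_t=\frac{\xi_t-p\vartheta}{\vartheta(1-p\vartheta)}.\tag{32}$$

Its marginal on a subinterval $I'$ is $\mu_{I'}$.

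Call $I$ *regular* if $|I|\le n\log^3n$ and at most $\log^7n$ squares meet $I^2$. Under $P_\vartheta$, the products in (32) are orthogonal, $E|\chi_t|=2p$ and $E\chi_t^2\le2p$. So, for regular $I$,

$$\|\mu_I-P_\vartheta\|_1\le n^{o(1)}\lambda^3,\qquad \Big\|\frac{d\mu_I}{dP_\vartheta}-1\Big\|_{L^2(P_\vartheta)}^2\le n^{o(1)}r^2\lambda^3\le1.\tag{33}$$

For regular $I$, the density in (32) is at least $1/2$ on patterns with at most $d$ activations. To see this, note first that the terms containing $-x(B)$ total $O(\gamma)$. Group the terms containing $\Omega(B)x(B)$ by the endpoints of $B$.

- If both endpoints are active and no time between them is, the group is a nonnegative multiple of $\lambda+O(\gamma\lambda)$.
- If both endpoints and some time between them are active, the group is a nonnegative multiple of a number exceeding $\gamma/2-O(\lambda)$.
- The groups with an inactive endpoint total at most $n^{o(1)}(pr^2\tau+p^2r^2\tau^2)=n^{o(1)}(r\lambda+\lambda^2)$ in absolute value. This tends to zero by (30).

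On patterns with more than $d$ activations, replace the density by 1, and then normalize. This gives a probability measure $\bar\mu_I\ge P_\vartheta/3$. By (33) and the Cauchy–Schwarz inequality, $\|\bar\mu_I-\mu_I\|_1$ is negligible when $d$ is large.

Given the squares and cuts, draw the activations independently in all epochs of all cells. Use $\bar\mu_I$ on regular epochs and $P_\vartheta$ on the others. Given the $\vartheta_j$, the resulting process is stationary.

Up to negligible errors, a given activation has probability $p\vartheta_j$, and a given pair has probability $O(p^2)$. So the density of $X$ is as in the fourth part of the preceding proof. In particular, A₁ and the separation of order $\delta$ still hold.

**Step 2: matching the two priors.** With probability at least $e^{-9}$, no square meets $O^2$. On this event $y=-x$ on subsets of $O$.

Replace the laws on $O$ by the signed measures (32), at a negligible cost for each cell. Average over $\vartheta_j$ and the cuts. The cells are then independent, with

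$$\varrho(S)=p^{|S|}\,E\prod_{S'}\Big(\vartheta^{|S'|}-\sum_{B\subset S'}x(B)\vartheta^{|S'|-|B|}\Big),$$

where $S'$ runs over the pieces into which the cuts divide $S$.

For $|S|\le2$, this is the same under both priors. For $3\le|S|\le d$, it equals

$$p^{|S|}\{1-q_Sx(S)+O(\gamma)\}.$$

Here $q_S\ge1/10$ is the probability that no cut divides $S$. The term $O(\gamma)$ involves $x$ only on smaller sets.

By induction on $|S|$, we can choose shift-invariant functions $x^+$ and $x^-$, one for each prior, that satisfy (31) and give $\varrho^+(S)=\varrho^-(S)$ for $|S|\le d$. At each step, set one of $x^\pm(S)$ equal to $\gamma$ and increase the other as needed.

We always have $|\varrho(S)|\le(3p)^{|S|}$. By (29), the distance between the two laws for one cell is $O(\lambda^{d+1})$, which is negligible. So the total variation distance between the two sample laws is at most $1-e^{-9}+o(1)$.

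**Step 3: mixing.** Fix the $\vartheta_j$. We show that

$$\alpha_\xi(1)\le n^{o(1)}\lambda^{3/2}+o(n^{-a-1}),\qquad \alpha_\xi(2\tau)\le n^{o(1)}r\lambda^3+o(n^{-a-1}).\tag{34}$$

Let $k$ be 1 or $2\tau$. Call a square *left* if it meets $(-\infty,0]^2$, *right* if it meets $[k,\infty)^2$, and *free* otherwise. No square is both left and right.

We restrict to the following event, whose complement has probability smaller than any power of $n$. Every cell has a cut within $n\log^2n$ before time 0, and one within $n\log^2n$ after time $k$. For each of the three types, at most $\frac13\log^7n$ squares meet $[-2n\log^2n,2n\log^2n]^2$. This restriction preserves the independence of the left, right and free inputs.

Condition on the cuts and on the left and right squares. For cell $j$, consider the part up to time 0 of the epoch containing 0, and the part from time $k$ of the epoch containing $k$. Let $\bar\mu_j^L$ and $\bar\mu_j^R$ be the corresponding modified measures. By (32), the joint law on these parts is negligibly far from $\bar\mu_j^L\otimes\bar\mu_j^R+\Delta_j$. Here $\Delta_j=0$ if a cut separates the parts. Otherwise

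$$\Delta_j=\Xi_j-(\bar\mu_j^L-P_{\vartheta_j})\otimes(\bar\mu_j^R-P_{\vartheta_j}),\tag{35}$$

where $\Xi_j$ consists of the terms of (32) whose set $B$ lies in the union of the parts and meets both.

Regard $\Delta_j$ as a bilinear form on $L^2(\bar\mu_j^L)\times L^2(\bar\mu_j^R)$. It vanishes if either argument is constant. We use Witsenhausen's tensorization argument [20]: expand the product over the cells, and use the orthogonal decomposition of functions of independent variables. After averaging over the free squares, the covariance of a past event and a future event is at most

$$\max_{\varnothing\ne\mathcal C\subset\{1,\dots,Q\}}\Big\|E_{\rm free}\bigotimes_{j\in\mathcal C}\Delta_j\Big\|_{\rm op}.\tag{36}$$

The left and right reference laws, including those of the remaining epochs, depend on independent inputs. So the mean of (36) bounds $\alpha_\xi(k)$, up to $o(n^{-a-1})$.

Since $\bar\mu\ge P_\vartheta/3$, we have $\sum(\bar\mu-P_\vartheta)^2/\bar\mu\le2\|\bar\mu-P_\vartheta\|_1$. By (33), the last term of (35) therefore has norm at most $n^{o(1)}\lambda^3$.

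Up to a factor of 3 for each cell, we may compute the other norms in $L^2(P_\vartheta)$, using the normalized products of the $\chi_t$ as a basis. In this basis $\Xi_j$ has matrix $\sum_zN_zM_{j,z}-M_{j,0}$. From (31), the Hilbert–Schmidt norms satisfy

$$\|M_{j,z}\|_{\rm HS}^2\le cr^4\tau^2p^2\lambda=cr^2\lambda^3,\qquad \|M_{j,0}\|_{\rm HS}^2\le c\lambda^3.$$

Only $O(n^2)$ positions $z$ contribute. Disjoint squares give matrices with disjoint supports.

On our event, $\|\Delta_j\|_{\rm op}\le n^{o(1)}r\lambda^{3/2}<1$. So sets with $|\mathcal C|\ge4$ contribute at most $n^{o(1)}r^4\lambda^6\le r\lambda^3$.

For $|\mathcal C|\le3$, we may remove the restriction on the free squares at a negligible cost. Write $\Delta_j=\Delta_j^0+\Delta_j^1$, where $\Delta_j^0=E_{\rm free}\Delta_j$. The second and third central moments of $N_z$ equal $n^{-2}$. Hence, for $|\mathcal C|=i\in\{2,3\}$,

$$E\bigotimes_{j\in\mathcal C}\Delta_j^1=n^{-2}\sum_{z\ \rm free}\ \bigotimes_{j\in\mathcal C}M_{j,z}.$$

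Each square overlaps $O(\tau^2)$ others. The squared Hilbert–Schmidt norm is thus at most $cn^{-2}\tau^2(r^2\lambda^3)^i\le c(r\lambda^3)^2$. It follows that (36) is at most $c\max_j\|\Delta_j^0\|_{\rm op}+cr\lambda^3$, up to a negligible error.

If $k=2\tau$, every set $B$ in $\Xi_j$ involves only free squares and has $E\Omega(B)=1$. So $E_{\rm free}\Xi_j=0$ and $\|\Delta_j^0\|_{\rm op}\le n^{o(1)}\lambda^3$.

If $k=1$, then $\|\Delta_j^0\|_{\rm op}\le c\lambda^{3/2}(1+rN^*)$. Here $N^*$ counts the left and right squares that contain a pair $(t,t')$ with $t\le0<t'<t+2n$. Its mean is $O(n\tau/n^2)=O(1/r)$. This proves (34).

Finally, let $k\ge n\log^2n$. If every cell has a cut in the first and in the last third of the gap, the past and the future are functions of disjoint independent inputs. Hence $\alpha_\xi(k)\le cQe^{-k/(4n)}$.

Together with (30), (34) and monotonicity, this gives $\sup_kk^a\alpha_\xi(k)\to0$. Since $\ell\le\tau$, we also have $\ell^a\alpha_\xi(1)\to0$. Now (28) gives A₂. □

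Theorems 2.5, 3.1 and 3.2 together prove Theorem 1.2.

## 4. Estimators for residual and past varextropy

Let $F$ be the distribution function of $X$. The past varextropy at $t$ is

$$VJ(X_{[t]})=\frac1{4F(t)^3}\int_0^tf^3-\frac1{4F(t)^4}\Big(\int_0^tf^2\Big)^2.$$

The residual varextropy is obtained by using $1-F(t)$ and integrals over $[t,1]$.

**Theorem 4.1.** *Fix $t\in(0,1)$ and $0<c_0<\min(t,1-t)$, and add the assumption $c_0\le F(t)\le1-c_0$. Then Theorem 1.2 holds for the past varextropy and for the residual varextropy at $t$.*

*Proof.* By symmetry, consider the past varextropy. The proof of Theorem 2.1 is unchanged when the histograms and $f_m$ are multiplied by the indicator of a union of cells. Use the cells contained in $[0,t]$. The omitted part of a cell contributes $O(1/m)=O(\delta)$. By (11), the corresponding histogram estimate of $F(t)$ has error $\prec\delta+n^{-1/2}$. Substitution gives the upper bounds.

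For the lower bounds, transform the sequences of Section 3. Independently at each time $i$, replace $X_i$ by $tX_i$ with probability $t$, and by a uniform variable on $(t,1]$ otherwise. This does not increase the mixing coefficients. The new density is $f(x/t)$ on $[0,t]$ and 1 elsewhere. It has $F(t)=t$ and past varextropy $t^{-2}VJ(X)$.

Assumption A₁ still holds for small $\gamma$. Indeed, the sine densities equal 1 at the endpoints, and the other densities are used only for $s<1/2$, where one additional small jump is permitted. □

## 5. Conclusion

For bounded densities on $[0,1]$ with $L^2$-smoothness $s\le1$, we have found the minimax exponent for varextropy under every polynomial β-mixing rate. Under α-mixing we have found it whenever $a\ge1/2$ or $s\ge(3-2a)/(12+2a)$. The two conditions lead to different exponents for some $s$ exactly when $a<(1+\sqrt{13})/4$.

When $a<1/2$ and $s<(3-2a)/(12+2a)$, our bounds under α-mixing do not match, and the exponent remains open. Outside the range of asymptotic normality, the results do not identify factors of order $n^{o(1)}$. Adaptation to unknown $s$ and $a$ is not treated.
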